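# When Gradient Disagreement Yields Oracle Prediction in Looped Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of a looped network has one contribution for each application of its shared block. The optimizer LoopAda of Tian and Shen rescales its updates by the dispersion of these contributions. It is known to predict better than Adam after one update under suitable conditions, and over updates 6 to 16 in a two-predictor example with bounded constant Adam rates. We extend the comparison to entire trajectories and arbitrary Adam schedules. For smooth overparameterized predictors, we give conditions under which the unmodified algorithm converges and obeys a risk bound at every iterate. In explicit regression models, the risk separation is permanent and the risk ratio can be made arbitrarily small. With Gaussian predictors, LoopAda interpolates the data and asymptotically attains the risk of least squares with known support, while Adam under any schedule does no better than the zero predictor. We also determine the order of dispersion needed to learn a flat sparse signal.

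## 1 Introduction

Reusing a block across depth lets a network compute more without storing more weights. It also splits the gradient into several contributions, of which Adam [4] sees only the sum. Tian and Shen [11] introduced LoopAda, which forms its second moment from the squares of the separate contributions. Coordinates whose contributions cancel then move more slowly.

They prove two comparisons of prediction risk. Their Theorem 1 treats smooth predictors and the first update. Their Theorem 2 treats two predictors in a parameter box of relative half-width $10^{-5}$. It certifies by interval arithmetic a risk ratio of at most $.65$, with both methods confined to updates 6 through 16 and Adam confined to constant rates at most $.1$.

These results leave open whether the advantage survives continued training, and whether Adam can recover it with more steps or a schedule. In their orthogonal designs the interpolator is unique, so the advantage vanishes once both methods converge. We study problems with more weights than observations, where the optimizer chooses among interpolators.

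- **The complete trajectory.** Below an explicit scale, LoopAda never uses its fallback, accepts every first trial, and converges. All constants and safeguards of the algorithm are retained (Proposition 3.1).
- **Prediction risk at every iterate.** We bound the risk of smooth looped predictors along the whole trajectory, allowing approximation error (Theorem 1). For the block of [11], all sufficiently late LoopAda iterates beat all Adam iterates under all schedules, by a factor that can be made arbitrarily large (Corollary 4.1).
- **An oracle property.** On Gaussian designs, LoopAda converges near the least-squares fit on the true support (Theorem 2). This also holds for a repeated-measurement network that treats all predictors alike. In polynomial dimension, its risk is $(1+o_P(1))\sigma^2s/(2n)$ while tuned Adam learns nothing (Corollary 4.2).
- **The required dispersion.** For a flat $s$-sparse signal and small noise, the transition between learning nothing and recovering the signal occurs at dispersion of order $d/\sqrt{ns}$ (Theorem 3).

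### Related Work

To our knowledge, [11] is the only earlier analysis of LoopAda. The algorithm and our first model come from that paper. Our second model is a standardized, feedback-free analogue of its repeated-measurement experiment.

Bartlett et al. [2] show how many weak features can absorb noise harmlessly. Shamir [10] describes the minimum-norm interpolator on the remaining features, including for single-neuron predictors. Amari et al. [1] study the risk of preconditioned interpolation. Our predictors are isotropic and LoopAda's preconditioner depends on its history, so we analyze the trajectory directly. We borrow the control of path length by the residual norm from Oymak and Soltanolkotabi [7]. The Cauchy–Schwarz bound on moment ratios is standard for Adam [4, 8].

Our lower bounds for Adam adapt known ideas. Wilson et al. [13] exploit the equal movement of coordinates under adaptive methods. Ng [6] and Li, Zhang and Arora [5] derive lower bounds from equivariance, and [5] covers Adam. Reeves, Xu and Zadik [9] identify a sample size below which sparse regression yields no correlation with the signal. The new content here is the analysis of LoopAda and the separations that follow.

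## 2 Looped Networks and Gradient Contributions

As in the explicit models of [11], a single tensor $w\in\mathbb R^d$ is shared by $T$ block applications, and the encoder and readout are fixed. Training starts at $w_0=0$ and uses the full sample. For a continuously differentiable predictor $f_w$ and regression function $f_0$, put

$$
F(w)=\frac1{2n}\sum_{i=1}^n\{f_w(x_i)-y_i\}^2,\qquad E=\sqrt{2F},\qquad R(w)=\tfrac12\mathbb E_x\{f_w(x)-f_0(x)\}^2 .
$$

We assume $E_0=E(0)>0$ and write $\Omega=\{w:E(w)\le E_0\}$.

Let $g^{(t)}$ be the contribution of application $t$, so that $g=\nabla F=\sum_tg^{(t)}$. Let $G$ be the $T\times d$ matrix with rows $\sqrt T g^{(t)}$, and let $P_j$ be the norm of its $j$th column. Then $P_j^2$ is the pooled squared gradient of [11], and $|g_j|\le P_j$. With $\epsilon=10^{-8}$ and coordinatewise division, define

$$
z=\frac{g}{P+\epsilon},\qquad D=g^\top z=\sum_j\frac{g_j^2}{P_j+\epsilon}.
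$$

Our smoothness condition is that, for some $L\ge1$,

$$
\|G(w')-G(w)\|_F\le L\|w'-w\|\qquad(w\in\Omega,\ \|w'-w\|\le .1).\tag{1}
$$

The left side dominates both $\|g(w')-g(w)\|$ and $\|P(w')-P(w)\|$. Unmarked norms are Euclidean or operator norms. A subscript $k$ denotes evaluation at the LoopAda iterate $w_k$.

## 3 LoopAda

### 3.1 The Update

At attempt $k\ge0$, the bias-corrected weights on lag $l=0,\ldots,k$ are

$$
\pi_l=\frac{.1\,(.9)^l}{1-.9^{k+1}},\qquad \pi'_l=\frac{.001\,(.999)^l}{1-.999^{k+1}}.
$$

Put $\widehat m_k=\sum_l\pi_lg_{k-l}$, $\widehat v_k=\sum_l\pi_l'g_{k-l}^{\odot2}$, $\widehat q_k=\sum_l\pi_l'P_{k-l}^{\odot2}$, and

$$
u^A_k=\frac{\widehat m_k}{\sqrt{\widehat v_k}+\epsilon},\qquad u_k=\frac{\widehat m_k}{\sqrt{\widehat q_k}+\epsilon}.
$$

Given a scale $\gamma>0$ and a block factor $r\in[10^{-12},1]$, Algorithm 1 of [11] takes the following form.

1. Set $p=u_k\|u_k^A\|/\|u_k\|$ if $\|u_k\|^2>10^{-60}$, and $p=u_k$ otherwise.
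2. Set $\zeta=rg_k^\top p$. If $\zeta\le0$, fall back to $p=g_k/(\sqrt{\widehat v_k}+\epsilon)$ and recompute $\zeta$.
3. Set
$$
\alpha=\min\left\{\frac{\gamma F_k}{\max(\zeta,10^{-30})},\ 10^{19},\ \frac{.1\max(1,\|w_k\|)}{r\max(10^{-20},\|p\|)}\right\}.
$$
4. Accept $w_k-\alpha rp$ if $\zeta>0$ and the loss falls by at least $.05\alpha\zeta$. Otherwise halve $\alpha$ and retry. After eight failures, keep $w_k$.

Adam with schedule $\eta=(\eta_0,\eta_1,\ldots)$ sets $w^A_{k+1}=w^A_k-\eta_ku^A_k$, with moments computed along its own trajectory.

### 3.2 Descent Along the Whole Trajectory

**Proposition 3.1 (Acceptance and convergence).** *Assume (1). Let $Z\ge1$ and $\mu,E_c>0$, put $\chi=\min\{1,E/E_c\}$, and suppose that $\|z\|\le Z\chi$ and $D\ge\mu E\chi$ on $\Omega$. Let*

$$
0<\gamma\le\min\left\{10^{-4},\ \frac{10^{-6}\mu^2}{LZ^2},\ \frac{\mu}{80ZE_0}\right\}.\tag{2}
$$

*Then every attempt avoids the fallback and accepts its first trial, and $w_{k+1}=w_k-h_ku_k$ with $h_k>0$. Moreover:*

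*(i) $u_k=(g_k+\xi_k)/(P_k+\epsilon)$ with $\|\xi_k\|\le\mu E_k/(2Z)$.*

*(ii) $E_k-E_{k+1}\ge h_kD_k/(4E_k)$ and $E_{k+1}^2\ge E_k^2/1.0005$.*

*(iii) For any set $J$ of coordinates, a bound $\|z_J\|\le H$ on $\Omega$ implies $\|u_{k,J}\|\le8H$. A bound $\|z_J\|\le H\chi$ implies $\|u_{k,J}\|\le8H\chi_k$.*

*(iv) The iterates converge to a point $w_\infty$ with $F(w_\infty)=0$. If $E_c\le\epsilon$, then*

$$
E_k\le\max\bigl\{\epsilon,\ E_0\exp(-k\gamma\min\{1,10^9\mu\}/4)\bigr\}.
$$

The loss-based step makes the residual change slowly relative to its own size. The lag of the moments therefore remains a small fraction of the residual at all times. Excluding the fallback matters because that branch discards the pooled statistic.

## 4 Prediction Risk in Regression

Partition the coordinates into a signal set $S$ of size $s\ge1$ and a nuisance set $N$ of size $d_N\ge1$. Neither optimizer is given this partition.

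### 4.1 An All-Iterate Guarantee for Smooth Predictors

Suppose there are constants $A,\Lambda,\kappa\ge1$ and $\nu\ge0$ such that on $\Omega$, with $0/0=0$,

$$
\|g_N\|\le\Lambda E,\quad \|g_N\|_1\ge\frac{\Lambda\sqrt{d_N}\,E}{A},\quad \|P_N\|\le\kappa\Lambda E,\quad \sum_{j\in N}\frac{g_j^2}{P_j^2}\le\frac{A^2d_N}{\kappa^2},\tag{3}
$$

$$
\|P_S\|\le AE,\qquad E\le A(\|g_S\|+\nu+\Lambda\|w_N\|),\qquad \sqrt R\le A(E+\nu+\Lambda\|w_N\|).\tag{4}
$$

Under (3), the nuisance weights can fit any residual and have dispersion of order $\kappa$. Under (4), a large residual produces a signal gradient, and a good fit with small nuisance weights predicts well. The level $\nu$ accounts for noise and approximation error. Put

$$
\theta=\Lambda\sqrt{d_N}/\kappa,\qquad \bar\gamma=\gamma\min\{1,10^9\theta\}.
$$

Let $\mathcal V$ be the subspace fixed by every coordinate permutation that leaves $F$ invariant.

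**Theorem 1 (Prediction risk at every iterate).** *Assume (1), (3), (4) and $\theta\le1$. There are $c,C>0$, depending only on $A$, such that for $0<\gamma\le c\theta^2/\{s(L+E_0)\}$ LoopAda converges to an interpolator and*

$$
R(w_k)\le C\bigl\{\nu^2+\epsilon^2+(\theta^2+e^{-c\bar\gamma k})E_0^2\bigr\}\qquad(k\ge0).\tag{5}
$$

*With $k_0=\lceil C\bar\gamma^{-1}\log(1/\theta)\rceil$ and the infimum taken over all schedules,*

$$
\inf_{\eta,\ k\ge0}R\{w^A_k(\eta)\}-\sup_{k\ge k_0}R(w_k)\ \ge\ \inf_{\mathcal V}R-C(\nu^2+\epsilon^2+\theta^2E_0^2).\tag{6}
$$

The statement holds sample by sample, so the scale and the schedule may depend on the data. Supplementary Section B.1 contains the proof.

### 4.2 Explicit Conditions on Random Designs

Let $f_w(x)=\psi(x^\top w)$, where the readout satisfies

$$
\psi(0)=0,\qquad 0<a\le\psi'\le1,\qquad|\psi''|\le1 .
$$

Examples are the identity and $(u+\tanh u)/2$. Two looped networks compute the index $x^\top w$ by accumulating increments in a scalar state.

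**Model I (the block of [11]).** Application $t$ adds $\sum_jc_{t,j}w_jx_j$, where $\sum_tc_{t,j}=1$ and $T\sum_tc_{t,j}^2=\kappa_j^2$. As shown in [11], one repeated block realizes any factors $\kappa_j\ge1$ at any depth $T\ge2$. The coordinates of $x$ are independent, and are either all standard normal or all fair signs.

**Model II (repeated measurements).** Each predictor $j$ has measurements $(x_j^{(1)},\ldots,x_j^{(T)})\sim N(0,\Sigma_j)$, independently over $j$. They are scaled so that their average $x_j$ has variance one. Application $t$ adds $w^\top x^{(t)}/T$. Put $\kappa_j^2=\operatorname{tr}\Sigma_j/T$. Nuisance predictors share a covariance $\Sigma$, whose effective rank is $T_e=\operatorname{tr}\Sigma/\|\Sigma\|$.

In Model II the dispersion comes from the data alone. Constant measurements give $\kappa_j=1$, and independent nuisance measurements give $\kappa_j^2=T_e=T$.

In both models the $n$ inputs are independent, $\kappa_j\le\kappa_S$ on $S$, and $\kappa_j=\kappa$ on $N$. For these models, $c$ and $C$ denote positive constants depending only on $a$ and $\kappa_S$. We assume

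$$
n\ge Cs,\qquad d\ge Cn,\qquad\text{and in Model II}\quad T_e\ge C(n+\log d).\tag{7}
$$

Lemma B.1 verifies (1), (3) and (4). The resulting parameter $\theta$ and scale threshold are

$$
\theta=\frac{2d_N}{\kappa\sqrt n},\qquad \gamma_0=\frac{c\,d}{s\kappa^3(1+\sqrt nE_0)}.
$$

Below, $w^\star\neq0$ is supported on $S$.

**Corollary 4.1 (Uniform separation over all iterates and schedules).** *Consider Model I with sign inputs and $d_N\ge n2^n$. Let $f_0(x)=\psi(x^\top w^\star)$ and $E(w^\star)\le\sigma$. If $\theta\le1$ and $0<\gamma\le\gamma_0$, then with probability at least $1-Ce^{-cn}$,*

$$
\sup_{k\ge k_0}R(w_k)\le C\left(\theta^2+\frac{\sigma^2+\epsilon^2}{\|w^\star\|^2}\right)\inf_{\eta,\ k\ge0}R\{w^A_k(\eta)\}.
$$

This has the form of Theorem 2 in [11], with an infinite window for LoopAda and no restriction on Adam's iterate or schedule. The schedule may even be chosen with knowledge of $w^\star$. The factor replacing $.65$ tends to zero as the dispersion and signal strength grow.

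### 4.3 Oracle Risk on Gaussian Designs

The next result does not need exponential dimension, and it locates the point that LoopAda selects. Let $\widehat w$ vanish on $N$, and let $\widehat w_S$ be the least-squares coefficient of $\psi^{-1}(y_i)$ on the signal predictors. For the identity readout this is the usual oracle estimator.

A *symmetric procedure* maps $n'$ independent pairs $(x_i,y_i)$ and an independent seed to $M$ weight vectors. It is measurable and commutes with permutations of the predictors.

In both models the loss depends only on these pairs. Hence Adam from zero weights is symmetric for every deterministic schedule and number of steps. It remains so when its rates, moment coefficients, minibatches, weight decay and stopping time are selected from training and validation losses. Here $n'$ includes the validation data. LoopAda with pooling disabled is also symmetric.

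**Theorem 2 (Oracle property and failure of tuned Adam).** *Consider Model I with Gaussian inputs, or Model II.*

*(a) Let $\theta\le1$ and put*

$$
\delta^2=\theta+\sqrt{n/d}+(n+\log d)/T_e,
$$

*omitting the last term in Model I. With probability at least $1-Ce^{-cn}$ over the inputs, for every nonzero response vector and every $0<\gamma\le\gamma_0$,*

$$
\|w_k-\widehat w\|\le C\{E_k+\delta(E_0+\epsilon)\}\qquad(0\le k\le\infty).\tag{8}
$$

*Here $E_k\le\max\{\epsilon,e^{-c\bar\gamma k}E_0\}$ and $E_\infty=0$.*

*(b) Let $f_0$ be any function of $x^\top w^\star$ with finite variance $V_0$, and let the response noise be independent $N(0,\sigma^2)$. Put $B=s\|w^\star\|_\infty^2/\|w^\star\|^2$. Every symmetric procedure satisfies*

$$
\mathbb E\min_{m\le M}R(w^{(m)})\ge\frac{V_0}2\left\{1-2B\,\frac{n'\log(1+V_0/\sigma^2)+2\log M+3s}{s\log(d/s)}\right\}.\tag{9}
$$

Part (a) needs no model for the responses. The minimum in (9) lets Adam choose among $M$ runs or checkpoints by their true risks.

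**Corollary 4.2 (Separation in polynomial dimension).** *In Theorem 2, let $n\to\infty$ with $d=n^2$, $\kappa\ge n^{5/2}$ and, in Model II, $T_e\ge n^{3/2}$. Let $f_0(x)=\psi(x^\top w^\star)$ with nonzero coefficients $\pm s^{-1/2}$. Take $0<\gamma\le\gamma_0$, $n'\le2n$ and $M\le e^n$.*

*(i) For the identity readout, fixed $\sigma>0$ and $s=\lceil n/\sqrt{\log n}\rceil$,*

$$
R(w_\infty)=(1+o_P(1))\frac{\sigma^2s}{2n},\qquad \mathbb E\min_mR(w^{(m)})\ge(1-o(1))R(0).
$$

*(ii) For any admissible readout, $s=\lfloor c_0n\rfloor$ with a small constant $c_0>0$, and $\sigma^2=n^{-c_0/8}$,*

$$
R(w_\infty)=O_P(n^{-c_0/8}),\qquad \mathbb E\min_mR(w^{(m)})\ge a^2/4-o(1).
$$

### 4.4 The Order of the Required Dispersion

**Theorem 3 (Dispersion threshold).** *Consider Model I with any $\kappa\ge1$. Let $f_0(x)=\psi(x^\top w^\star)$, where $|w_j^\star|=b\ge\epsilon$ on $S$, and let $E(w^\star)\le\sigma\le\|w^\star\|$. Put $\Theta=2d_N/(\kappa\sqrt{ns})$. With probability at least $1-Ce^{-cn}$, for all sufficiently small $\gamma>0$,*

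$$
\sup_{k\ge0}\|w_k\|\le C\bigl(\Theta^{-1}+\sqrt{n/d}\bigr)\|w^\star\|,\tag{10}
$$

*and, if $\Theta\le1$,*

$$
\|w_\infty-w^\star\|\le C\bigl(\sigma+\Theta^{c}\|w^\star\|\bigr).\tag{11}
$$

Suppose $n\to\infty$, $d/n\to\infty$ and $\sigma/\|w^\star\|\to0$. Then $R(w_\infty)/R(0)$ tends in probability to one when $\kappa\ll d/\sqrt{ns}$, and to zero when $\kappa\gg d/\sqrt{ns}$.

## 5 Discussion

In these models LoopAda fits the signal weights first. Its nuisance weights then interpolate the remaining residual at little cost in risk, so no stopping rule is needed. Tuning cannot make Adam imitate this, because the separate gradient contributions carry information about the support that the loss does not.

Our hypotheses differ from those of [11], and we do not extend the window in its two-predictor example. The guarantees require large dispersion, full-sample gradients and a polynomially small scale. In the explicit models the nonlinearity lies in the readout. Minibatch LoopAda, trainable endpoints and the best exponents in (8) and (11) remain open.

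# Supplementary Material

## Guide to the Proofs

| Main-text result | Proof location |
|---|---|
| Proposition 3.1 | Section A |
| Theorem 1 | Section B.1 |
| Conditions for Models I and II | Section B.2 |
| Corollary 4.1 | Section B.3 |
| Theorem 2 and Corollary 4.2 | Section C |
| Theorem 3 | Section D |

## A Proof of Proposition 3.1

We prove acceptance, (i)–(iii), and

$$
\|w_{k+1}-w_k\|\le8\gamma ZE_k/\mu\le.1\tag{A.1}
$$

by induction. Assume them for all attempts before $k$. Then $w_0,\ldots,w_k\in\Omega$ and $E_k>0$. Also, for $l\le k$,

$$
E_{k-l}^2\le1.0005^lE_k^2,\qquad \chi_{k-l}^2\le1.0005^l\chi_k^2 .\tag{A.2}
$$

*Step 1: Size of the direction.* Substitute $g_j=z_j(P_j+\epsilon)$ in $\widehat m_k$. The Cauchy–Schwarz inequality gives

$$
|\widehat m_{k,j}|\le\Bigl(\sum_l\frac{\pi_l^2}{\pi'_l}z_{k-l,j}^2\Bigr)^{1/2}\Bigl(\sum_l\pi_l'(P_{k-l,j}+\epsilon)^2\Bigr)^{1/2}.
$$

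By Minkowski's inequality the last factor is at most $\sqrt{\widehat q_{k,j}}+\epsilon$. Hence

$$
\|u_{k,J}\|^2\le\sum_l(\pi_l^2/\pi'_l)\|z_{k-l,J}\|^2 .
$$

For $m\ge1$, convexity gives $.999^m+.81^m\ge2(.9)^m$, which is the inequality $1-.999^m\le(1-.9^m)^2$. Thus $\pi_l^2/\pi_l'\le10(.811)^l$, and $\sum_l1.0005^l\pi_l^2/\pi_l'<64$. With (A.2) this proves (iii). In particular, $|u_{k,j}|\le8$ and $\|u_k\|\le8Z\chi_k$.

*Step 2: Lag of the moments.* By (1), the induction hypothesis and (A.2),

$$
\|G_{k-l}-G_k\|_F\le l\,(1.0005)^{l/2}\,8L\gamma ZE_k/\mu .
$$

Conditioning a geometric variable to be at most $k$ lowers the mean of every increasing function. We also have $\sum_ll^2x^l\le2/(1-x)^3$ for $0\le x<1$. So the mean of $l^2(1.0005)^l$ under either $\pi$ or $\pi'$ is at most $.002/.0005^3=4000^2$.

Jensen's inequality and the coordinatewise reverse triangle inequality in $\ell^2(\pi')$ now give

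$$
\max\bigl\{\|\widehat m_k-g_k\|,\ \|\sqrt{\widehat q_k}-P_k\|\bigr\}\le32000\,L\gamma ZE_k/\mu .
$$

The identity in (i) holds with $\xi_k=\widehat m_k-g_k+u_k\odot(P_k-\sqrt{\widehat q_k})$. Its norm is at most $288000\,L\gamma ZE_k/\mu\le\mu E_k/(2Z)$ by (2). It follows that

$$
g_k^\top u_k=D_k+z_k^\top\xi_k\ge D_k/2>0 .\tag{A.3}
$$

*Step 3: Acceptance.* Since $\widehat q_k\ge\widehat v_k$ coordinatewise, both normalization branches give $p=\varrho u_k$ with $\varrho\ge1$. By (A.3) there is no fallback. The first trial is $w_k-h_ku_k$ with $h_k=\alpha r\varrho$, and $\alpha\zeta=h_kg_k^\top u_k$.

Put $\bar h=\gamma F_k/(g_k^\top u_k)$. Then $\bar h\le\gamma E_k/(\mu\chi_k)$, so $\bar h\|u_k\|\le8\gamma ZE_k/\mu\le.1$. The definition of $\alpha$ therefore yields

$$
\min\{\bar h,\ 10^{30}r\gamma F_k,\ 10^{19}r\}\le h_k\le\bar h .\tag{A.4}
$$

By (2) and (A.3),

$$
Lh_k\|u_k\|^2\le64L\gamma Z^2E_k\chi_k/\mu\le D_k/2\le g_k^\top u_k .
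$$

The Taylor remainder is at most $Lh_k^2\|u_k\|^2/2$ in absolute value, so

$$
\tfrac12h_kg_k^\top u_k\le F_k-F(w_k-h_ku_k)\le\tfrac32h_kg_k^\top u_k\le\tfrac32\gamma F_k .\tag{A.5}
$$

The trial is accepted, and (A.1) holds. Part (ii) follows from (A.3), (A.5), $\gamma\le10^{-4}$ and $E_k-E_{k+1}\ge(F_k-F_{k+1})/E_k$. This closes the induction.

*Step 4: Convergence.* Part (ii) gives $\sum_kh_k\chi_k\le4E_0/\mu$, so the path has finite length. By (A.3)–(A.5) and $r\ge10^{-12}$,

$$
F_k-F_{k+1}\ge\tfrac12\min\{\gamma F_k,\ 10^{18}\gamma F_kD_k/2,\ 10^7D_k/2\}.
$$

If $E_k$ had a positive limit, the right side would be bounded away from zero, which is impossible. Thus $F(w_\infty)=0$.

If $E_k\ge\epsilon\ge E_c$, then $D_k\ge\mu E_k\ge\max\{\mu\epsilon,\gamma E_k^2\}$. The decrease is then at least $\frac12\gamma\min\{1,10^9\mu\}F_k$, which proves (iv). ∎

## B Prediction Risk at Every Iterate

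### B.1 Proof of Theorem 1

*Step 1: Conditions for descent.* Put $\rho=\sqrt{d_N}/\kappa$ and $E_c=\rho\epsilon/\Lambda$, so that $\theta=\Lambda\rho$. Conditions (3) and (4) give

$$
\|z_N\|\le\min\{A\rho,\Lambda E/\epsilon\}\le A\rho\chi,\qquad \|z_S\|\le\min\{\sqrt s,AE/\epsilon\}\le(\sqrt s+A\rho)\chi .
$$

Applying Cauchy–Schwarz on $N$, and using $P_j\le AE$ on $S$, we obtain

$$
D\ge\frac{\|g_N\|_1^2}{\sqrt{d_N}\|P_N\|+d_N\epsilon}\ge\frac{\theta E}{A^2(1+E_c/E)}\ge\frac{\theta E\chi}{2A^2},\qquad D\ge\frac{\|g_S\|^2}{A(E+\epsilon)} .\tag{B.1}
$$

So under (2), Proposition 3.1 applies with $Z=\sqrt s+2A\rho$ and $\mu=\theta/(2A^2)$. Its parts (ii) and (iii) give, for every $K\ge0$,

$$
\theta\sum_{k\ge K}h_k\chi_k\le8A^2E_K,\qquad \Lambda\|u_{k,N}\|\le8A\theta\chi_k,\qquad \Lambda\sum_{k\ge K}h_k\|u_{k,N}\|\le64A^3E_K .\tag{B.2}
$$

Nothing so far uses $\theta\le1$. When $\theta\le1$, we have $Z\le3A\sqrt s$ and $E_c\le\theta\epsilon$, and the theorem's bound on $\gamma$ implies (2).

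*Step 2: The signal is fitted first.* Let $K$ be the first index with

$$
E_K\le2A(\nu+\epsilon+\Lambda\|w_{K,N}\|).
$$

It is finite because $E_k\to0$. For $k<K$ we have $\epsilon\le E_k$, and (4) gives $\|g_{k,S}\|\ge E_k/(2A)$. Hence $D_k\ge E_k/(8A^3)$ by (B.1), and Proposition 3.1(ii) gives $\sum_{k<K}h_k\le32A^3E_0$. Therefore

$$
\Lambda\|w_{k,N}\|\le256A^4\theta E_0\quad(k\le K),\qquad E_K\le C(\nu+\epsilon+\theta E_0).
$$

*Step 3: Later movement is small.* The last bound in (B.2) now gives $\Lambda\|w_{k,N}\|\le C(\nu+\epsilon+\theta E_0)$ for all $k$. Inserting this and Proposition 3.1(iv) into the risk condition in (4) proves (5).

*Step 4: Adam remains in $\mathcal V$.* If $F\circ U=F$ for a permutation $U$, then $g(Uw)=Ug(w)$. Thus $g(w)\in\mathcal V$ whenever $w\in\mathcal V$. Adam's coordinatewise operations preserve $\mathcal V$, so by induction every iterate lies in $\mathcal V$, whatever the schedule. Together with (5), this proves (6). ∎

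### B.2 Verification for Random Designs

Let $X$ have rows $x_i^\top/\sqrt n$, and put $\omega=\sqrt{n/d_N}$ and $\Lambda=2/\omega$. Define

$$
e=\{\psi(\sqrt nXw)-y\}/\sqrt n,\qquad \tilde e=\psi'(\sqrt nXw)\odot e .
$$

Then $\|e\|=E$, $aE\le\|\tilde e\|\le E$ and $g=X^\top\tilde e$.

**Lemma B.1.** *Under (7), the following holds with probability at least $1-Ce^{-cn}$ over the inputs. For all responses and every $w^\circ$ supported on $S$, conditions (1), (3) and (4) hold with*

$$
A=C,\qquad L=C\kappa\Lambda^2(1+\sqrt nE_0),\qquad \nu=E(w^\circ)+\sqrt{R(w^\circ)}.
$$

*Proof. Step 1: The design.* An $m\times m'$ matrix $Y$ of independent standard normals or fair signs satisfies $\|Y^\top Y/m-I\|\le C\sqrt{(m'+t)/m}$ with probability at least $1-2e^{-t}$, provided $m'+t\le m$ [12, Theorem 4.6.1]. So with the stated probability, the singular values of $X_S$ lie in $[1/2,2]$, and

$$
\|X_NX_N^\top-\omega^{-2}I\|\le C\omega\Lambda^2,\qquad\|X_N\|\le\Lambda .\tag{B.3}
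$$

For a fixed unit vector $v$, the coordinates of $\sqrt nX_N^\top v$ are independent and sub-Gaussian. They have second moment one and fourth moment at most three, so their mean absolute value is at least $3^{-1/2}$. Hence $\|\sqrt nX_N^\top v\|_1\ge d_N/2$ except with probability $e^{-cd_N}$.

Take a union bound over a $1/8$-net of at most $17^n$ points. By (B.3), passing to the whole sphere loses at most $d_N/4$. Thus

$$
\|X_N^\top v\|_1\ge\Lambda\sqrt{d_N}\|v\|/8\qquad(v\in\mathbb R^n).
$$

Taking $v=\tilde e$ here and in (B.3) proves the first two conditions in (3).

*Step 2: The pooled gradients.* Column $j$ of $G$ is $B_j^\top\tilde e$ for an $n\times T$ matrix $B_j$ that does not depend on $w$. In Model I, $\|B_j^\top v\|=\kappa_j|X_j^\top v|$, where $X_j$ is column $j$ of $X$. In Model II, $B_j$ has entries $x^{(t)}_{i,j}/\sqrt{nT}$.

Suppose a matrix $Y$ has $n$ independent $N(0,\Gamma)$ rows. Bernstein's inequality for $\|Y^\top v\|^2$ and a $1/4$-net give, for $t\ge n$,

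$$
\|YY^\top-(\operatorname{tr}\Gamma)I\|\le C\bigl(\sqrt{t\|\Gamma\|\operatorname{tr}\Gamma}+t\|\Gamma\|\bigr)
$$

with probability at least $1-2e^{-t}$. In Model II, apply this to each $B_j$ with $j\in N$, taking $t=n+\log d$. For all such $j$ and all $v$,

$$
\Bigl|\,\|B_j^\top v\|-\frac{\kappa\|v\|}{\sqrt n}\Bigr|\le\delta_T\frac{\kappa\|v\|}{\sqrt n},\qquad \delta_T=C\sqrt{\frac{n+\log d}{T_e}}\le\frac12 .\tag{B.4}
$$

Apply it also with $t=n$ to the concatenation of the $B_j$ over $j\in S$. There $\|\Gamma\|\le\kappa_S^2/n$ and $\operatorname{tr}\Gamma\le s\kappa_S^2/n$. In both models we conclude that

$$
\sum_{j\in S}\|B_j^\top v\|^2\le C\|v\|^2,\qquad\sum_{j\in N}\|B_j^\top v\|^2\le\kappa^2\Lambda^2\|v\|^2,\qquad\sum_{j\in N}\frac{g_j^2}{P_j^2}\le\frac{16d_N}{\kappa^2}.
$$

This completes (3) and gives the first condition in (4). It also gives (1), because for $w\in\Omega$,

$$
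\|\tilde e(w')-\tilde e(w)\|\le(1+\sqrt nE_0)\|X\|\|w'-w\|,\qquad\|X\|\le3\Lambda .
$$

*Step 3: The signal.* Put $\Delta=w_S-w_S^\circ$ and $W=\nu+\Lambda\|w_N\|$. By the mean value theorem, $e=HX_S\Delta+e'$, where $H$ is diagonal with entries in $[a,1]$ and $\|e'\|\le W$. Therefore

$$
E-W\le\|X_S\Delta\|\le\frac{E+W}a,\qquad \Delta^\top g_S\ge\|X_S\Delta\|\bigl(a^2\|X_S\Delta\|-W\bigr).\tag{B.5}
$$

Since $\|\Delta\|\le2\|X_S\Delta\|$, the second bound gives $a^2\|X_S\Delta\|\le2\|g_S\|+W$. The first then gives $E\le C(\|g_S\|+W)$. It also gives

$$
\|w-w^\circ\|\le C(E+W).\tag{B.6}
$$

Finally, $\sqrt{R(w)}\le\sqrt{R(w^\circ)}+\|w-w^\circ\|$, because $x$ is isotropic and $\psi$ is 1-Lipschitz. This proves (4). ∎

### B.3 Proof of Corollary 4.1

Apply Theorem 1 with $w^\circ=w^\star$, $\nu=\sigma$ and $E_0\le2\|w^\star\|+\sigma$. It gives

$$
\sup_{k\ge k_0}R(w_k)\le C(\sigma^2+\epsilon^2+\theta^2\|w^\star\|^2).
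$$

Except with probability $s(1-2^{-n})^{d_N}\le se^{-n}$, each signal column $j$ equals some nuisance column $j'$. These partners are distinct because $X_S$ has full column rank. Exchanging $j$ and $j'$ preserves $F$, so $w_j=w_{j'}$ on $\mathcal V$. Every Adam iterate $w$ therefore satisfies

$$
R(w)\ge\frac{a^2}2\sum_{j\in S}\{(w_j-w_j^\star)^2+w_j^2\}\ge\frac{a^2}4\|w^\star\|^2 .\qquad∎
$$

## C Proof of Theorem 2

### C.1 The Direction of Nuisance Movement

Work on the event of Lemma B.1, fix an attempt, and drop its index. Put $v=\tilde e/\|\tilde e\|$. We show that the nuisance update moves the fitted index almost parallel to $v$:

$$
|v'^\top X_Nu_N|\le C\theta\delta\qquad\text{for every unit }v'\perp v .\tag{C.1}
$$

Proposition 3.1(i) gives $\|\xi\|\le\theta E$.

**Model II.** Put $\bar P=\kappa\|\tilde e\|/\sqrt n+\epsilon$. By (B.4) and Proposition 3.1(i),

$$
\|\bar Pu_N-g_N\|\le2\delta_T\Lambda E+2\theta E .
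$$

By (B.3), $|v'^\top X_Ng_N|=|v'^\top X_NX_N^\top\tilde e|\le C\omega\Lambda^2E$. Also $\Lambda^2E/\bar P\le2\theta/a$. So the left side of (C.1) is at most $C\theta(\omega+\delta_T+\theta)\le C\theta\delta$.

**Model I.** Let $\mathbb P_N$ be the empirical law of the standard Gaussian vectors $\sqrt nX_j$, $j\in N$, and let $Y$ denote a generic such vector. Intersections of two half-spaces in $\mathbb R^n$ have VC dimension $O(n)$. For a class of VC dimension $q$, the expected uniform deviation from $d_N$ samples is at most $C\sqrt{q/d_N}$ [12, Theorem 8.3.23]. By the bounded differences inequality, except with probability $e^{-n}$, the empirical and Gaussian probabilities of all these sets differ by at most $C\omega$.

For $t,x>0$, the two sets $\{v^\top Y>t,\ \pm v'^\top Y>x\}$ have equal Gaussian probability. By (B.3) and Chebyshev's inequality, each has empirical probability at most $4/x^2$. Integrating their difference over $x$ gives

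$$
\bigl|\mathbb P_N[(v'^\top Y)\,\mathbf 1\{v^\top Y>t\}]\bigr|\le\int_0^\infty\min\{C\omega,4/x^2\}\,dx\le C\sqrt\omega .
$$

The same bound holds with $-v$ in place of $v$.

Now $\kappa z_j=\phi(\sqrt n\,v^\top X_j)$, where $\phi(x)=x/\{|x|+\epsilon\sqrt n/(\kappa\|\tilde e\|)\}$. This function is a mixture of the functions $\mathbf 1\{x>t\}-\mathbf 1\{x<-t\}$, with probability density $\phi'(t)$ on $t>0$. Hence

$$
|v'^\top X_Nz_N|\le C\sqrt\omega\,\frac{d_N}{\kappa\sqrt n}\le C\theta\sqrt\omega .
$$

It remains to compare $u_N$ with $z_N$. At most $C\omega d_N$ nuisance coordinates satisfy $|\sqrt n\,v^\top X_j|\le\omega$. On these, $|u_j-z_j|\le9/\kappa$ by Proposition 3.1(iii). On the others, $P_j\ge aE/\rho$, so $|u_j-z_j|\le\rho|\xi_j|/(aE)$. Thus

$$
\Lambda\|u_N-z_N\|\le C\theta(\sqrt\omega+\theta),
$$

and (C.1) follows.

### C.2 Proof of Part (a)

Let $\Pi$ be the orthogonal projection onto the column space of $X_S$. The definition of $\widehat w$ gives

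$$
X_S(w_S-\widehat w_S)=\Pi\{Xw-\psi^{-1}(y)/\sqrt n\}-\Pi X_Nw_N .
$$

The first term has norm at most $E/a$. By (B.2), $\|w_{k,N}\|\le CE_0/\Lambda\le C\delta E_0$. So it suffices to prove

$$
\sum_{k\ge0}h_k\|\Pi X_Nu_{k,N}\|\le C\delta(E_0+\epsilon).\tag{C.2}
$$

The attempts with $E_k<E_c$ form a tail. By (B.2) they contribute at most $CE_c\le C\theta\epsilon$.

For any other attempt, split $X_Nu_N$ into its components along $v$ and orthogonal to $v$. We have $\|X_Nu_N\|\le8A\theta$ and $\|\Pi v\|\le2\|g_S\|/(aE)$. With (C.1), this gives

$$
\|\Pi X_Nu_N\|\le C\theta\|g_S\|/E+C\theta\delta .
$$

Since $\chi=1$, the first bound in (B.1) gives $\theta\le CD/E$. Multiplying the two bounds in (B.1) gives $\theta\|g_S\|\le C\sqrt{\theta(1+\epsilon/E)}\,D$. Proposition 3.1(ii) therefore yields

$$
h_k\|\Pi X_Nu_{k,N}\|\le C\delta\bigl(1+\sqrt{\epsilon/E_k}\bigr)(E_k-E_{k+1}).
$$

Because $(E_k-E_{k+1})/\sqrt{E_k}\le2(\sqrt{E_k}-\sqrt{E_{k+1}})$, these terms sum to at most $C\delta(E_0+2\sqrt{\epsilon E_0})$. This proves (C.2) and (8). The claims about $E_k$ are Proposition 3.1(iv). ∎

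### C.3 Proof of Part (b)

By symmetry, the left side of (9) is unchanged if $w^\star$ is replaced by a uniformly random permutation of itself. Make this replacement, and let $S$ be the permuted support.

The pairs $(x_i,y_i)$ have standard Gaussian inputs that are independent of the permutation. Since the Gaussian law maximizes entropy at a given variance, the mutual information between the permutation and the outputs is at most

$$
I=\tfrac12n'\log(1+V_0/\sigma^2).
$$

Let $v_m=w^{(m)}/\|w^{(m)}\|$, with $v_m=0$ for a zero output. Put

$$
\varrho_m=v_m^\top w^\star/\|w^\star\|,\qquad U_m=\{j:v_{m,j}^2\ge(sd)^{-1/2}\}.
$$

Then $|U_m|\le\sqrt{sd}$. Applying Cauchy–Schwarz on $S\cap U_m$ and on $S\setminus U_m$ gives

$$
\varrho_m^2\le2B|S\cap U_m|/s+2\sqrt{s/d}.
$$

Put $t=\sqrt{d/s}$. Sampling without replacement has a moment generating function no larger than sampling with replacement [3, Theorem 4]. So if $S$ were independent of $U_m$, we would have

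$$
\mathbb E\,t^{|S\cap U_m|}\le(1+t|U_m|/d)^s\le e^s .
$$

Apply the entropy inequality $\mathbb E_{\mathsf P}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^f$. Take $\mathsf P$ to be the joint law of the permutation and outputs, and $\mathsf Q$ the product of its marginals. This yields

$$
\tfrac12\log(d/s)\ \mathbb E\max_m|S\cap U_m|\le I+\log M+s .
$$

Since $B\ge1$ and $\sqrt{s/d}\le1/\log(d/s)$,

$$
\mathbb E\max_m\varrho_m^2\le2B\,\frac{2I+2\log M+3s}{s\log(d/s)} .
$$

For a fresh input, expand $f_0$ in Hermite polynomials of $x^\top w^\star/\|w^\star\|$. Conditioning on $x^\top v_m$ multiplies the coefficient of degree $l$ by $\varrho_m^l$. The conditional mean thus has variance at most $\varrho_m^2V_0$. The predictor $f_{w^{(m)}}$ is a function of $x^\top v_m$, so $2R(w^{(m)})\ge V_0(1-\varrho_m^2)$. This proves (9). ∎

### C.4 Proof of Corollary 4.2

In both cases $B=1$, $a^2\le V_0\le1$, $E_0=O_P(1)$ and $\delta^2=O(n^{-1/2})$.

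In (i), conditionally on the inputs, $\widehat w_S-w_S^\star$ is centered Gaussian with covariance $(\sigma^2/n)(X_S^\top X_S)^{-1}$. Since $s\to\infty$ and $s/n\to0$, its squared norm is $(1+o_P(1))\sigma^2s/n$. As $\delta^2=o(s/n)$, (8) gives the first claim. The fraction in (9) is $O(1/\sqrt{\log n})$, which gives the second.

In (ii), $\|\widehat w-w^\star\|\le2E(w^\star)/a=O_P(\sigma)$ and $\delta=O(\sigma)$. The expression in braces in (9) is at least $1/2-o(1)$. ∎

## D Proof of Theorem 3

Use Lemma B.1 with $w^\circ=w^\star$ and $\nu=\sigma$. Let $\gamma$ satisfy (2), with $Z$ and $\mu$ as in Step 1 of Section B.1. Note that $\theta=\sqrt s\,\Theta$ and $E_0\le3\|w^\star\|$.

By Proposition 3.1(iii) and (B.2),

$$
\|w_k\|\le8Z\sum_ih_i\chi_i\le CE_0\frac{\sqrt s+\rho}{\theta}=CE_0(\Theta^{-1}+\Lambda^{-1}),
$$

which proves (10).

For (11), put $\tau_k=\sum_{i<k}h_i$, $\Delta_k=w_{k,S}-w_S^\star$ and $W_k=\sigma+\Lambda\|w_{k,N}\|$. Since $|u_{k,j}|\le8$, we have $\|\Delta_k\|_\infty\le b+8\tau_k$.

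Consider an attempt with $W\le a^2E/4$. Then (B.5) gives $\Delta^\top g_S\ge3a^2E^2/8$ and $\|\Delta\|\le4E/a$, while $\|g_S\|\le2E$. By Cauchy–Schwarz and $\epsilon\le b$,

$$
(\Delta^\top g_S)^2\le D\sum_{j\in S}\Delta_j^2(\kappa_S|g_j|+\epsilon)\le D\bigl(\kappa_S\|\Delta\|_\infty\|\Delta\|\|g_S\|+\epsilon\|\Delta\|^2\bigr)\le CDE^2(b+\tau).
$$

Thus $D\ge4c_1E^2/(b+\tau)$ for a constant $c_1>0$. At such an attempt, Proposition 3.1(ii) gives

$$
E_{k+1}\le E_k\Bigl(1-\frac{c_1h_k}{b+\tau_k}\Bigr)\le E_k\Bigl(\frac{b+\tau_k}{b+\tau_{k+1}}\Bigr)^{c_1}.
$$

Put $\lambda=\Theta^{c_1/(1+c_1)}\le1$, and let $K$ be the first index with $E_K\le\max\{\lambda E_0,4W_K/a^2\}$. The last display gives $E_K\le E_0(1+\tau_K/b)^{-c_1}$. One attempt cannot halve the residual, so $E_K\ge\lambda E_0/2$. Hence $\tau_K\le b(2/\lambda)^{1/c_1}$.

Using (B.2) and $\theta b=\Theta\|w^\star\|$, we obtain

$$
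\Lambda\|w_{K,N}\|\le8A\theta\tau_K\le C\lambda\|w^\star\|,\qquad E_K\le C(\sigma+\lambda\|w^\star\|).
$$

The last bound in (B.2) then gives $W_\infty\le C(\sigma+\lambda\|w^\star\|)$. Since $E_\infty=0$, (B.6) proves (11). ∎

## References

[1] S. Amari, J. Ba, R. Grosse, X. Li, A. Nitanda, T. Suzuki, D. Wu, and J. Xu, "When does preconditioning help or hurt generalization?" *ICLR*, 2021.

[2] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, "Benign overfitting in linear regression," *Proc. Natl. Acad. Sci.*, vol. 117, 2020.

[3] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[4] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," *ICLR*, 2015.

[5] Z. Li, Y. Zhang, and S. Arora, "Why are convolutional nets more sample-efficient than fully-connected nets?" *ICLR*, 2021.

[6] A. Y. Ng, "Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance," *ICML*, 2004.

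[7] S. Oymak and M. Soltanolkotabi, "Overparameterized nonlinear learning: Gradient descent takes the shortest path?" *ICML*, 2019.

[8] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," *ICLR*, 2018.

[9] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," *COLT*, 2019.

[10] O. Shamir, "The implicit bias of benign overfitting," arXiv:2201.11489, 2022.

[11] X. Tian and X. Shen, "When gradient disagreement improves prediction in looped networks," arXiv:2611.35881, 2026.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] A. C. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht, "The marginal value of adaptive gradient methods in machine learning," *NeurIPS*, 2017.
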